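# Sparse Causal Discovery in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery for gene regulatory networks must cope with thousands of genes, nonlinear regulation, and hubs that control many targets. Scalable methods first preselect candidate parents. However, this step examines all $d^2$ pairs of genes, and an exhaustive search over sets of $k$ regulators costs $d^{\Theta(k)}$. In this paper, we show that both costs can be avoided when the regulatory mechanisms contain a small random perturbation. From $O(\log d)$ cells and in time $O(d^{1.6})$, our method returns $O(d\log^2 d)$ candidate edges that contain every parent of all but an $\varepsilon$ fraction of the genes. The exponent does not depend on $k$, and the graph may have arbitrary hubs, depth and hidden confounders. For fully observed binary networks, the same time suffices to recover almost all Markov boundaries and almost all of the skeleton. With a constant number of cells per knockout, we also recover almost all parent sets, in time sublinear in the size of the data. Finally, faithfulness cannot replace the perturbation: on some faithful networks, any useful preselection by statistical queries has complexity $d^{\Omega(k)}$.

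## 1. Introduction

Gene regulatory networks are sparse in an asymmetric way. Each gene has few regulators, but one transcription factor can have thousands of targets. The graph then has $O(d)$ edges, even though a constant fraction of all pairs of genes may be strongly correlated.

SDCI (Anonymous, 2023; see also Nazaret et al., 2024) exploits sparsity in two stages: it selects predictors of each gene, then searches for a graph among them. Its authors show that the exact population optimum of the first stage is the Markov boundary, and that these boundaries have total size $O(dk^2)$. This leaves open whether a sparse candidate set can provably be found quickly from few cells.

Existing guarantees do not answer this question. The PC algorithm (Spirtes et al., 2000) may use order $d^{k+2}$ tests. MARVEL (Mokhtarian et al., 2021) uses $O(d^2+dk^22^k)$ tests, but its conditioning sets can be as large as the Markov boundary of a hub. Gao & Aragam (2021) obtain polynomial time under conditions on conditional entropies. Smoothed analysis makes variable selection tractable under product distributions (Kalai et al., 2009) and Markov random fields (Chandrasekaran & Klivans, 2025), but applying it to each gene still visits every pair. Peixoto (2024) gives a subquadratic heuristic for network reconstruction. Provably subquadratic correlation search (Valiant, 2015; Karppa et al., 2018) requires that few pairs be correlated, which a single hub can violate.

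To overcome these limitations, we propose *residual preselection*. We regress each gene on a few randomly ordered reference genes, stop before it is predicted too well, and select as its candidate *children* the genes correlated with the residual. Few such correlations remain, so they can be found without examining all pairs.

We prove that this method retains almost all true edges and runs in time $O(d^{1.6})$. To our knowledge, this is the first subquadratic guarantee for causal discovery with general mechanisms and unrestricted hubs. The exponent is close to the best one we know for locating a single edge in an otherwise empty graph.

## 2. Background

**The data.** We observe $d$ genes in $n$ independent control cells. The expression of gene $v$ in a cell is $x_v\in[0,1]$, and its data column is $X_v\in[0,1]^n$. We use the inner product $\langle a,b\rangle=\frac1n\sum_i a_ib_i$ and its norm, so that $\|X_v\|\le1$. Optionally, for each gene $v$, we also observe $m$ cells in which $x_v$ is set to $0$.

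**Background on causal discovery.** A causal graphical model consists of a DAG $G^*$ and, for each node $v$, a mechanism $\Theta_v$. This is the law of $x_v$ given its parents $\mathrm{pa}(v)$, and we write $f_v$ for its conditional mean. The Markov boundary $\mathrm{bo}(v)$ consists of the parents of $v$, its children, and their other parents. With at most $k$ parents per gene, counting ordered pairs within families gives (Anonymous, 2023)

$$\sum_v|\mathrm{bo}(v)|\le k(k+1)d.\tag{1}$$

**Computation.** We count arithmetic operations, memory accesses and random draws at unit cost. Two $N\times N$ matrices can be multiplied in time $O(N^{2.38})$ (Coppersmith & Winograd, 1990). Logarithms are natural.

## 3. Residual Preselection

**Intuition.** Targets of the same hub are correlated with one another. A few random reference genes capture this shared variation, and regressing on them removes it. Applied to the hub itself, the same regression would erase the signal that identifies its targets. We therefore stop early for genes that are easy to predict. These genes receive long candidate lists, but there are few of them, because every gene has noise of its own.

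**The model.** The graph is arbitrary and fixed. The mechanisms are drawn once, independently across nodes, and all cells are then sampled from the resulting model. The graph may also contain any finite number of hidden nodes with arbitrary fixed mechanisms. For parameters $k\ge1$ and $\alpha,\sigma\in(0,1)$, each observed gene $v$ satisfies:

1. *Sparsity.* It has at most $k$ observed parents.
2. *Noise.* $\mathrm{Var}(x_v\mid x_{\mathrm{pa}(v)})\ge\alpha$ for all parent values.
3. *Genericity.* For each observed parent $u$, and each fixed, finitely supported signed measure $\mu$ on parent values with $\int x_u\,d\mu=1$,

$$\Pr_{\Theta_v}\Big(\Big|\int f_v\,d\mu\Big|\le t\Big)\le \frac{2t}{\sigma}\qquad\text{for all }t>0.\tag{2}$$

For example, (2) holds if $f_v$ is any fixed function, such as a neural network, plus $\sum_u c_{uv}x_u$ with independent coefficients of density at most $1/\sigma$.

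A second example is a *smoothed binary network*. All nodes are observed and take values in $\{0,1\}$. The table entries $\theta_v(\pi)=\Pr(x_v=1\mid x_{\mathrm{pa}(v)}=\pi)$ are independent, lie in $[\alpha,1-\alpha]$, and have densities at most $1/\sigma$. They may be small perturbations of any noisy gates, including parities. The noise condition holds with $\alpha/2$. Condition (2) holds with $2^{-k}\sigma$, since some $|\mu(\pi)|\ge2^{-k}$.

**Stage 1: Preselection of children.** Given an accuracy $\varepsilon\in(0,1)$, set

$$\tau=\frac\alpha8,\qquad \rho=\Big\lceil\frac{24k}{\varepsilon\sigma\tau}\Big\rceil^{-1},\qquad T=\Big\lfloor\frac{\varepsilon^2d}{8n\log(1+1/\rho)}\Big\rfloor .$$

Let $\tilde X_v$ be $X_v$ with its entries rounded down to multiples of $\rho$. Order the genes uniformly at random as $w_1,\dots,w_d$, and call the first $T$ the *reference genes*.

An index $i\le T$ has *level* $\ell\in\{1,\dots,25\}$ if $d^{(\ell-1)/25}\le i<d^{\ell/25}$. Define thresholds by $\delta_{26}=\rho$ and $\delta_\ell=\delta_{\ell+1}^{1000}$. An index $i$ of level $\ell$ is a *hit* for a vector $\xi$ if $|\langle\xi,\tilde X_{w_i}\rangle|\ge\delta_\ell$. The levels serve only to speed up the search for hits.

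For each gene $u$, we run a variant of orthogonal matching pursuit (Pati et al., 1993). Start from $\xi=X_u$ and repeat the following while $\|\xi\|^2\ge\tau$:

1. Find the smallest hit $i$ for $\xi$ and record $(\xi,i)$. If there is no hit, record $(\xi,T+1)$ and stop.
2. Select $\tilde X_{w_i}$. Replace $\xi$ by the residual of $X_u$ after orthogonal projection on all columns selected so far.

Let $(\xi_u,t_u)$ be the recorded pair with the *largest* index. If nothing is recorded, put $\xi_u=0$. The candidate edges are

$$\hat E=\{(u,v):u\ne v,\ |\langle\xi_u,\tilde X_v\rangle|\ge\rho\}.$$

Both the hits and $\hat E$ are computed for all genes together by the search of Appendix B.

**Stage 2: Local graph inference.** This stage is for smoothed binary networks. Call a gene *crowded* if it belongs to more than $\log^3d$ pairs of $\hat E$. The *pool* of an uncrowded gene $v$ consists of its neighbors in $\hat E$ and the neighbors of its uncrowded neighbors, excluding $v$. Crowded genes have empty pools.

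We estimate $\mathrm{bo}(v)$ by the subset $\hat B_v$ of its pool, of size at most $b$, that minimizes the empirical value of

$$\mathbb E\,\mathrm{Var}(x_v\mid x_S)+\lambda|S|.\tag{3}$$

Independence tests within these sets give the skeleton, and a comparison of control and knockout frequencies gives the parents. Appendix A.2 specifies the constants $b,\lambda$ and both procedures.

## 4. Theoretical guarantees

The first stage must be fast, return few edges, and keep the true parents. The next theorem establishes all three. Expectations are over the mechanisms, the cells and the algorithm's randomness.

**Theorem 1.** *There is a number $C\le(2k/\varepsilon\alpha\sigma)^{O(1)}$, independent of $d$ and of the graph, such that the following holds under assumptions 1–3. Stage 1 can be run with at most $C\log d$ control cells, in time $Cd^{1.6}$, so that $|\hat E|\le Cd\log^2d$ and*

$$\mathbb E\,\#\{v:\ (u,v)\notin\hat E\text{ for some observed parent }u\text{ of }v\}\le\varepsilon d .$$

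The second stage turns these candidates into a graph in nearly linear time.

**Theorem 2.** *Fix $k,\alpha,\sigma,\varepsilon$. For every smoothed binary network on a sufficiently large number $d$ of genes, $O(\log d)$ control cells and time $O(d^{1.6})$ suffice to compute:*

*(a) Markov boundaries that are wrong for at most $\varepsilon d$ genes in expectation;*

*(b) a skeleton with at most $\varepsilon d$ missing or extra edges in expectation;*

*(c) given also $m$ cells per knockout, parent sets that are wrong for at most $\varepsilon d$ genes in expectation.*

*The number $m$ and all implied constants depend only on $k,\alpha,\sigma,\varepsilon$.*

In (c), the data matrix has order $d^2$ entries, of which the algorithm reads $O(d\log d)$.

The usual assumption in causal discovery is faithfulness, so it is natural to ask whether it could replace (2). A *statistical query* (Kearns, 1998) asks for the mean of a function with values in $[-1,1]$, up to a given tolerance. Correlations, contingency tables and coordinates of bounded gradients are all such queries.

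**Theorem 3.** *Fix an odd $k\ge5$. For each $d$, there is a family of binary networks with at most $k$ parents per gene, $kd-O(1)$ edges and tables in $[1/4,3/4]$, with the following properties.*

*(a) Each network is faithful. For each $r$, any two genes that are d-connected given at most $r$ others have conditional mutual information at least some $\gamma(k,r)>0$, independent of $d$.*

*(b) Suppose an algorithm makes $o(d^{k/4})$ queries of tolerance $d^{-k/8}$ to the control distribution and returns $o(d^2)$ candidate edges. On a uniformly random member of the family, and for some valid answers, it retains only $o(d)$ true edges in expectation.*

Earlier lower bounds for undirected models use hidden parities, whose variables are pairwise independent (Bresler et al., 2014). In Theorem 3, every edge is visible in a pairwise correlation. The difficulty is that all other pairs look the same.

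## 5. Results

We compare the guarantees with three baselines, for fixed parameters and unrestricted out-degree.

| Method | Cost | Guarantee |
|---|---|---|
| PC, conditioning on at most $k$ genes | $O(d^{k+2})$ tests | Equivalence class, under faithfulness with a margin |
| MARVEL | $O(d^2)$ tests | Equivalence class, given an independence oracle |
| SDCI, first stage | Order $d^2$ per gradient step | Markov boundaries, at the exact population optimum |
| Residual preselection | $O(d^{1.6})$ in total | Almost all boundaries, edges and, with knockouts, parent sets |

A substantially smaller exponent would require progress on a much simpler problem. Suppose that $d/2$ genes contain a single edge with random tables. Add $d/4$ disjoint simulated edges with the same law, and shuffle the genes. By symmetry, any algorithm satisfying Theorem 2(b) finds the original edge with probability at least $1-4\varepsilon$. This is a version of the light bulb problem. The best exponent we know for it is $2\omega/3<1.59$, where $\omega$ is the exponent of matrix multiplication (Karppa et al., 2018).

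## 6. Discussion

With generic mechanisms, a sparse causal graph can be learned almost entirely without examining most pairs of genes. Under faithfulness alone, the exponent must grow with the number of regulators for every statistical query algorithm on control data.

The results are asymptotic, and we report no experiments. The polynomial in Theorem 1 has an enormous degree, and the constants in Theorem 2 are at least exponential in $1/\varepsilon$. Recovery is approximate because random tables produce some very weak edges. The exceptional genes may also include the hubs, so we recover most edges leaving hubs but may miss those entering them. Practical constants, exact recovery of all strong edges, and a second stage for continuous mechanisms remain open.

## A. Proofs of theorems

### A.1. Proof of Theorem 1

Put $\Gamma=2k/(\varepsilon\alpha\sigma)$ and $J=\delta_1^{-2}$. Each selection lowers $\|\xi\|^2$ by at least $\delta_1^2$, so each gene selects at most $J$ columns. Take the smallest $n$ such that

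$$e^{n\alpha^2/8}\ge d\,(d+1)^J(3/\sqrt\tau)^J\qquad\text{and}\qquad n\ge k/(\varepsilon\rho^2).\tag{4}$$

Then $n\le\Gamma^{O(1)}\log d$. We may assume that $d$ exceeds a sufficiently large fixed power of $\Gamma$. For smaller $d$, returning all pairs meets the stated bounds.

We first show that few genes are easy to predict.

**Lemma 1.** *Let $K_1=\lceil8\alpha^{-2}\log(1+1/\rho)\rceil$. With probability $1-O(d^{-2})$, every gene records a pair, and $\#\{u:t_u\le t\}\le K_1t$ for all $t\le T$.*

*Proof.* Fix the mechanisms and a subspace $W\subset\mathbb R^n$ of dimension at most $J$. Given the columns of all nodes before $u$ in a topological order, the entries of $X_u$ are independent with variances at least $\alpha$.

The unit ball of $W$ has a $\sqrt\tau$-net of size at most $(3/\sqrt\tau)^J$. If $\mathrm{dist}(X_u,W)^2<\tau$, some net point $y$ satisfies $\|X_u-y\|^2\le4\tau=\alpha/2$. This remains true after clipping $y$ to $[0,1]^n$. The squared distance is then an average of independent $[0,1]$-valued terms with means at least $\alpha$. Hoeffding's inequality gives

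$$\Pr\big(\mathrm{dist}(X_u,W)^2<\tau\mid\text{earlier columns}\big)\le(3/\sqrt\tau)^Je^{-n\alpha^2/2}.\tag{5}$$

Fix $0\le t\le T$ and put $s=K_1t+1$. Choose any $t$ vectors with entries in $\rho\mathbb Z\cap[0,1]$, any $s$ genes, and for each of these genes a subspace spanned by at most $J$ of the vectors. There are at most $(1+1/\rho)^{nt}\,(d(d+1)^J)^s$ choices.

For each choice, the bounds (5) multiply by successive conditioning. By (4) and the definition of $K_1$, the probability that some choice puts all $s$ genes at squared distance below $\tau$ from their subspaces is at most $e^{-sn\alpha^2/4}$. The sum over $t$ is $O(d^{-2})$.

Outside this event, the case $t=0$ gives $\|X_u\|^2\ge\tau$ for all $u$. If $t_u\le t\le T$, the run for $u$ used only the first $t$ reference genes and ended with $\|\xi\|^2<\tau$. At most $K_1t$ genes can do so. □

Next, a residual with no early hit has few large correlations. This is an ε-net argument (Haussler & Welzl, 1987). Let $\mathcal R$ be the set of residuals of a column after projection on at most $J$ rounded columns. It does not depend on the random order, and $|\mathcal R|\le d^{2J+1}$. Write

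$$N_\ell(\xi)=\{w:|\langle\xi,\tilde X_w\rangle|\ge\delta_\ell\}.$$

**Lemma 2.** *Let $K_2=4J+10$. With probability $1-O(d^{-2})$, the following hold for all $\xi\in\mathcal R$.*

*(i) For $\ell\le25$ and $1\le t\le d$: if $w_1,\dots,w_{t-1}\notin N_\ell(\xi)$, then $|N_\ell(\xi)|\le K_2d\log d/t$.*

*(ii) For $\ell\le24$: if no $w_i$ with $i<d^{\ell/25}$ lies in $N_\ell(\xi)$, then at most $d^{0.05}$ of the $w_i$ with $i<d^{(\ell+1)/25}$ do.*

*Proof.* Condition on the data. Part (i) is trivial for $t=1$. For $t\ge2$, a fixed set of size above $K_2d\log d/t$ avoids the first $t-1$ genes with probability at most $d^{-K_2/2}$. A union bound over $\xi,\ell,t$ proves (i).

For (ii), part (i) lets us restrict to sets of size at most $K_2d^{1-\ell/25}\log d$. The count for such a set has mean at most $K_2d^{0.04}\log d\le d^{0.05}/6$. By the Chernoff bound for sampling without replacement, it exceeds $d^{0.05}$ with probability at most $2^{-d^{0.05}}$. Another union bound finishes the proof. □

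The remaining difficulty is that reference genes can be descendants of $v$, so the residual of a parent of $v$ depends on $\Theta_v$. We bound the total information in the reference columns. Related arguments appear in Katz & Trevisan (2000) and Russo & Zou (2016).

**Lemma 3.** *Let $A_v$ be the event that some observed parent $u$ of $v$ has $\|\xi_u\|^2\ge\tau$ and $|\langle\xi_u,X_v\rangle|<2\rho$. Then $\sum_v\Pr(A_v)\le3\varepsilon d/4$.*

*Proof.* Fix the random order and let $Y=(\tilde X_{w_1},\dots,\tilde X_{w_T})$. Order all nodes, including hidden ones, topologically. Put $Z_v=(\Theta_v,X_v)$ and $I_v=I(Z_v;Y\mid Z_{<v})$. By the chain rule,

$$\sum_vI_v\le H(Y)\le Tn\log(1+1/\rho)\le\varepsilon^2d/8 .$$

Let $P$ be the law of $(Z_{<v},Y,Z_v)$. Let $Q$ be the law obtained by drawing $Y$ and $Z_v$ independently from their conditional laws given $Z_{<v}$. Then $D_{KL}(P\|Q)=I_v$. Each $\xi_u$ is a function of $(X_u,Y)$, so $A_v$ is determined by $(Z_{<v},Y,Z_v)$. Pinsker's inequality gives

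$$P(A_v)\le Q(A_v)+\sqrt{I_v/2}.$$

Under $Q$, condition on $(Z_{<v},Y)$. The residuals of the parents are now fixed, while $\Theta_v$ has its original law. Take a parent $u$ with $\|\xi_u\|^2\ge\tau$. Let $\mu$ put mass $(\xi_u)_i/n$ at the parent values of $v$ in cell $i$. Since $\xi_u$ is an orthogonal residual,

$$\int x_u\,d\mu=\langle\xi_u,X_u\rangle=\|\xi_u\|^2\ge\tau.$$

By (2), the event $|\int f_v\,d\mu|\le3\rho$ has probability at most $6\rho/(\sigma\tau)\le\varepsilon/(4k)$.

Given $\Theta_v$, the variable $\langle\xi_u,X_v\rangle$ has mean $\int f_v\,d\mu$ and variance at most $1/(4n)$. It deviates from its mean by more than $\rho$ with probability at most $1/(4n\rho^2)\le\varepsilon/(4k)$. Summing over parents gives $Q(A_v)\le\varepsilon/2$.

Finally, Cauchy–Schwarz over the $d$ observed genes gives $\sum_v\sqrt{I_v/2}\le\varepsilon d/4$. □

We now prove the theorem, working on the events of Lemmas 1 and 2.

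*Size.* There is no hit for $\xi_u$ before index $t_u$. The thresholds increase with the level, so Lemma 2(i) gives

$$|N_{25}(\xi_u)|\le M_u:=K_2d\log d/t_u.$$

By Lemma 1, the $j$-th smallest $t_u$ is at least $\min(j/K_1,T+1)$. Hence

$$|\hat E|\le\sum_uM_u\le K_2d\log d\,\Big(K_1(1+\log d)+\frac d{T+1}\Big)\le\Gamma^{O(1)}d\log^2d.\tag{6}$$

*Time.* We advance all genes together for at most $J+1$ rounds. In each round, we check level 1 directly. For $\ell=1,\dots,24$, we then search level $\ell+1$, if it is nonempty, for the residuals that have no hit at earlier levels.

By Lemma 2(ii), each such residual has at most $d^{0.05}$ inner products of magnitude at least $\delta_\ell=\delta_{\ell+1}^{1000}$ with the columns of that level. Lemma 4 in Appendix B therefore lists all its hits there, and we take the smallest.

One more application of Lemma 4, with $\delta=\rho$ and the bounds $M_u$, lists $\hat E$. It applies because (6) is at most $d^{1.05}$. There are $O(J)$ applications, and the projections cost $\Gamma^{O(1)}nd$. The total time is $\Gamma^{O(1)}d^{1.6}$.

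*Errors.* We return the empty set if some gene records nothing, or if the time or size bound is exceeded. The failure probabilities in Lemmas 1, 2 and 4 sum to $O(Jd^{-1/3})\le\varepsilon/4$. Outside these failures, a missed parent of $v$ implies $A_v$, because $\|X_v-\tilde X_v\|\le\rho$. By Lemma 3, the expected number of such genes is at most $3\varepsilon d/4+\varepsilon d/4$. □

### A.2. Proof of Theorem 2

It suffices to prove error bounds $O(k\varepsilon d)$ and rescale $\varepsilon$. We write $p$ for the control distribution and $e_u$ for the configuration with a single $1$ at $u$.

We use two facts. First, any assignment to $s$ genes has probability at least $\alpha^s$, by successive conditioning in topological order. This also holds when another gene is intervened on. Second, by Hoeffding's inequality, $O(\log d)$ cells estimate all marginals of any fixed order to any fixed accuracy, with probability $1-o(1)$. We assume this event below. Every output has size $O(d)$, so its failure adds $o(d)$ expected errors.

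**(a) Markov boundaries.** Let $b=\lceil k(k+1)/\varepsilon\rceil$. By (1), at most $\varepsilon d$ genes have $|\mathrm{bo}(v)|>b$.

By Theorem 1, the expected number of genes that are crowded or have a missed parent is at most $\varepsilon d+o(d)$. If neither $v$ nor any of its children is such a gene, the pool of $v$ contains $\mathrm{bo}(v)$. Each gene has at most $k$ parents, so this fails for at most $(k+1)\varepsilon d+o(d)$ genes in expectation.

Fix $v$ with $|\mathrm{bo}(v)|\le b$. The function $\eta(x)=p(x_v=1\mid x_{-v})$ depends only on $x_{\mathrm{bo}(v)}$. For $u\in\mathrm{bo}(v)$, let

$$\Delta_u=\operatorname{logit}\eta(e_u)-\operatorname{logit}\eta(0)=\log\frac{p(e_u+e_v)\,p(0)}{p(e_u)\,p(e_v)} .$$

If $u\to v$, the entry $\theta_v(e_u)$ enters $\Delta_u$ only through the additive term $\operatorname{logit}\theta_v(e_u)$. The case $v\to u$ is symmetric. Otherwise $u$ and $v$ share a child $c$, and $\theta_c(e_u+e_v)$ enters only through $\log(1-\theta_c(e_u+e_v))$.

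Both functions are monotone with derivative at least $1$ in magnitude. Thus $\Pr(|\Delta_u|\le t)\le2t/\sigma$. With probability at least $1-\varepsilon$, all $u\in\mathrm{bo}(v)$ satisfy $|\Delta_u|\ge\varepsilon\sigma/(2b)$.

Since $|\operatorname{logit}\eta|\le(b+1)\log(1/\alpha)$, this implies

$$|\eta(e_u)-\eta(0)|\ge\gamma:=\varepsilon\sigma\alpha^{b+1}/(8b).$$

Write $R(S)=\mathbb E\,\mathrm{Var}(x_v\mid x_S)$. Then

$$R(S)-R(\mathrm{bo}(v))=\mathbb E\big(\eta(x)-\mathbb E[x_v\mid x_S]\big)^2 ,$$

which vanishes if $S\supseteq\mathrm{bo}(v)$. Suppose instead that $|S|\le b$ and $S$ misses some $u\in\mathrm{bo}(v)$. The configurations $0$ and $e_u$ on $S\cup\mathrm{bo}(v)$ agree on $S$, and each has probability at least $\alpha^{2b}$. The difference is therefore at least $\alpha^{2b}\gamma^2/2$.

With $\lambda=\alpha^{2b}\gamma^2/(4b)$, the set $\mathrm{bo}(v)$ minimizes (3) with margin at least $\lambda$. Estimating every $R(S)$ within $\lambda/3$ gives $\hat B_v=\mathrm{bo}(v)$ whenever the pool contains it. Pools have size $O(\log^6d)$, so the search takes time $d(\log d)^{O(b)}$.

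**(b) Skeleton.** For $|S|\le k$ and $u,v\notin S$, put $p_{ij}=p(x_u=i,x_v=j,x_S=0)$ and

$$D(u,v\mid S)=p_{11}p_{00}-p_{10}p_{01}.$$

This vanishes under conditional independence. Define $b_0,\gamma_0,b_1,\gamma_1$, in this order, by

$$b_0=\Big\lceil\frac{k(k+1)}\varepsilon\Big\rceil,\qquad\gamma_j=\frac{\varepsilon\sigma\alpha^{3k+2}}{4(b_j+1)^k},\qquad b_1=\Big\lceil\frac{b_0}{\gamma_0^2}\Big\rceil .$$

Run (a) so that the number $W$ of *wrong* genes, those with $\hat B_v\ne\mathrm{bo}(v)$, satisfies $\mathbb EW\le\varepsilon d/b_1$. Use estimates $\hat D$ that are accurate within $\gamma_1/2$.

For $u\in\hat B_v$, gene $v$ *proposes* the pair $\{u,v\}$ if $|\hat B_v|\le b_0$. It *vetoes* the pair if, for some $j\in\{0,1\}$, we have $|\hat B_v|\le b_j$ and $|\hat D(u,v\mid S)|\le\gamma_j$ for some $S\subseteq\hat B_v\setminus\{u\}$ of size at most $k$. We output the proposed pairs that neither endpoint vetoes. This takes time $O(d\log d)$.

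Wrong genes propose or veto at most $b_1W$ pairs. It remains to count the other errors.

*Missing edges.* At most $k(W+\varepsilon d)$ edges are not proposed by their child. For an edge $u\to v$ and a fixed $S$, vary only the entry $\theta_v(e_u)$. The probabilities $p_{00}$ and $p_{01}$ are unchanged, with $p_{00}\ge\alpha^{k+2}$. The probability $p_{10}$ is affine and nonincreasing. The probability $p_{11}$ is affine with slope

$$p\big(x_{\mathrm{pa}(v)}=e_u,\ x_S=0\mid\mathrm{do}(x_v=1)\big)\ge\alpha^{2k}.$$

So $D$ is affine with slope at least $\alpha^{3k+2}$, and $\Pr(|D|\le2\gamma_j)\le\varepsilon/(b_j+1)^k$. A correct endpoint tests only subsets of its true boundary, which is determined by the graph. By a union bound, correct endpoints veto the edge with probability at most $4\varepsilon$.

*Extra edges.* Suppose that a correct gene $v$ proposes a nonadjacent $u$, and the pair is not vetoed. Then

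$$|D(u,v\mid\mathrm{pa}(v))|\ge\gamma_0/2,\tag{7}$$

so $u$ is a descendant of $v$. Hence $D(u,v\mid\mathrm{pa}(u))=0$. Since $v\in\mathrm{bo}(u)$, gene $u$ would veto the pair unless it is wrong or $|\mathrm{bo}(u)|>b_1$. By (1), there are at most $W+\varepsilon\gamma_0^2d$ such genes $u$.

Fix one of them. The variables $\zeta_v=\mathbb 1\{x_{\mathrm{pa}(v)}=0\}(x_v-\theta_v(0))$ are martingale differences in topological order. They are therefore orthogonal, and $\mathbb E\zeta_v^2\le1/4$. Moreover,

$$D(u,v\mid\mathrm{pa}(v))=p(x_{\mathrm{pa}(v)}=0)\,\mathbb E[x_u\zeta_v].$$

Bessel's inequality gives $\sum_v\mathbb E[x_u\zeta_v]^2\le1/4$, so (7) holds for at most $\gamma_0^{-2}$ genes $v$. These extra edges thus number at most $b_1W+\varepsilon d$. The expected total error is $O(k\varepsilon d)$.

**(c) Parents.** Suppose that $\hat B_v=B:=\mathrm{bo}(v)$, and let $p^v$ be the law under the knockout of $v$. The knockout removes the factor of $v$ from the joint distribution. Since $\mathrm{pa}(v)\subseteq B$,

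$$r(x_B):=\frac{p(x_B,x_v=0)}{p^v(x_B)}=1-\theta_v(x_{\mathrm{pa}(v)}).$$

Thus $r(e_u)=r(0)$ for every nonparent $u\in B$. With probability at least $1-\varepsilon$, every parent satisfies $|r(e_u)-r(0)|\ge h:=\varepsilon\sigma/(2k)$.

The denominators are at least $\alpha^b$. By Hoeffding's inequality, a constant number $m$ of knockout cells suffices to estimate these at most $b+1$ ratios within $h/5$, with probability at least $1-\varepsilon$. Selecting the $u$ whose estimated difference exceeds $h/2$ in magnitude then returns exactly $\mathrm{pa}(v)$. This takes time $O(d\log d)$ over all genes. □

### A.3. Proof of Theorem 3

Code the genes as $\pm1$ and write $x^S=\prod_{u\in S}x_u$. Fix a transcendental $\beta\in(0,1/(4k))$. For a set $H$ of $k$ hubs, let $\chi=x^H$ and

$$p_H(x)=2^{-d}\Big(\sum_{S\subseteq H,\ |S|<k/2}(\beta\chi)^{|S|}x^S\Big)\prod_{v\notin H}(1+\beta\chi x_v).$$

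The sum has uniform mean $1$ and lies in $[1/2,3/2]$. So $p_H$ is a distribution with tables in $[1/4,3/4]$ on the following DAG: the hubs form a complete DAG, and every other gene has parent set $H$.

**(a) Faithfulness.** Two genes $u,v$ are d-separated by $S$ exactly when both are non-hubs and $H\subseteq S$. Conditional independence is a system of polynomial identities in $\beta$ with rational coefficients. By transcendence, it suffices to show that in every other case it fails for small $\beta$. We have

$$2^dp_H=1+\beta g_1+\beta^2g_2+O(\beta^3),\qquad g_1=\chi\sum_wx_w,\quad g_2=\sum_{w<w'}x_wx_{w'} .$$

Marginalizing to $A=S\cup\{u,v\}$ keeps the parts $g_1^A,g_2^A$ made of multilinear monomials supported in $A$. Up to a constant, the log-marginal is

$$\beta g_1^A+\beta^2\big(g_2^A-\tfrac12(g_1^A)^2\big)+O(\beta^3).$$

Under conditional independence, it has no monomial containing both $u$ and $v$.

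If $H\not\subseteq A$, then $\chi x_u$ is absent from $g_1^A$, and $x_ux_v$ has coefficient $\beta^2+O(\beta^3)$. If $H\subseteq A$ and the pair is d-connected, we may assume $u\in H$. Then $g_1^A$ has a monomial containing both genes: $\chi x_v$ if $v\notin H$, and $\chi x_w$ for a third hub $w$ otherwise.

This proves faithfulness for pairs, and hence for sets. Up to relabeling, the marginal on $A$ depends only on its numbers of hubs and non-hubs. There are finitely many cases with $|S|\le r$, which gives $\gamma(k,r)$.

**(b) Queries.** For $z=\pm1$, let $\nu_z$ be the product distribution with all means $\beta z$, and let $p_0=(\nu_1+\nu_{-1})/2$. We have $p_H=(p_{H,1}+p_{H,-1})/2$, where

$$p_{H,z}(x)=2^{-d}(1+z\chi)\Big(\sum_{S\subseteq H,\ |S|<k/2}(\beta z)^{|S|}x^S\Big)\prod_{v\notin H}(1+\beta zx_v).$$

The factor $z\chi$ contributes only hub monomials of degree above $k/2$. So $p_{H,z}$ is a distribution that agrees with $\nu_z$ on any set of fewer than $k/2$ hubs. The ratio $p_{H,z}/\nu_z$ depends only on $x_H$ and is at most $3/(1-\beta)^k\le4$. Its second moment under $\nu_z$ is therefore at most $4$.

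Expand a query $\varphi$ in the orthonormal product basis of $\nu_z$, with coefficients $\hat\varphi_z(S)$. By Cauchy–Schwarz,

$$\big(\mathbb E_{p_{H,z}}\varphi-\mathbb E_{\nu_z}\varphi\big)^2\le4\sum_{S\subseteq H,\ |S|>k/2}\hat\varphi_z(S)^2 .$$

For uniform $H$, we have $\Pr(S\subseteq H)\le(k/d)^{|S|}$. Parseval's identity and convexity give

$$\mathbb E_H\big(\mathbb E_{p_H}\varphi-\mathbb E_{p_0}\varphi\big)^2\le4(k/d)^{k/2}.$$

By Markov's inequality, $\mathbb E_{p_0}\varphi$ is a valid answer for all but an $O(d^{-k/4})$ fraction of the sets $H$.

Give this answer whenever it is valid. With probability $1-o(1)$, the algorithm then returns the same edges as on $p_0$, and these do not depend on $H$. Each is a true edge with probability at most $k/d$. The expected number of true edges retained is at most $o(d^2)\cdot k/d+o(1)\cdot kd=o(d)$. □

## B. Fast correlation search

The amplification and signed aggregation below follow Valiant (2015) and Karppa et al. (2018). We add load balancing and repeated hashing, so that more than $d$ pairs can be listed in essentially the time needed for one.

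**Lemma 4.** *Let $\delta\le1/2$, and let $d\ge(2/\delta)^{2000}$ exceed a large absolute constant. We are given at most $d$ vectors $a_u$ and at most $d$ vectors $y_w$ in $\mathbb R^n$, all of norm at most $1$. Call a pair heavy if $|\langle a_u,y_w\rangle|\ge\delta$, and far if $|\langle a_u,y_w\rangle|<\delta^{1000}$. Suppose we know upper bounds $M_u$ on the number of non-far partners of $a_u$, with $\sum_uM_u\le d^{1.05}$. Then all heavy pairs can be listed in time $O(nd^{1.595})$, with probability $1-O(d^{-1/3})$.*

*Proof.* Put $\kappa=0.001$, $q=\lfloor\kappa\log d/\log(2/\delta)\rfloor$ and $F=\lceil d^{1/3+3\kappa}\rceil$.

*Amplification.* Rescale the vectors and add one extra coordinate for each of the two families, so that they become Euclidean unit vectors with the same cross inner products. With independent standard Gaussian vectors $g_{fj}$, define $\Phi(a)\in\mathbb R^F$ by

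$$\Phi(a)_f=F^{-1/2}\prod_{j=1}^q\operatorname{sign}(g_{fj}\cdot a).$$

The mean of $\Phi(a)\cdot\Phi(y)$ is $(\frac2\pi\arcsin(a\cdot y))^q$ (Charikar, 2002). Its magnitude is at least $(\delta/2)^q\ge d^{-\kappa}$ for heavy pairs. For far pairs, it is at most

$$(\delta/2)^{500q}\le(2/\delta)^{500}d^{-1/2}\le d^{-1/4}.$$

By Hoeffding's inequality, all deviations from the means are $O(\sqrt{\log d/F})$ with probability $1-O(1/d)$. Hence $c_{uw}=(\Phi(a_u)\cdot\Phi(y_w))^2$ is at least $d^{-2\kappa}/4$ for heavy pairs and $O(\log d/F)$ for far pairs. Computing $\Phi$ costs $O(ndFq)$.

*Grouping.* At most $d^{0.55}$ indices have $M_u>\sqrt d$. We handle them directly in time $O(nd^{1.55})$. We pack the others greedily into $O(d^{2/3})$ groups, each with at most $\lceil d^{1/3}\rceil$ members and total $M_u$ at most $2\sqrt d$.

We hash the $y_w$ uniformly into $\lceil d^{2/3}\rceil$ buckets, and repeat this independently 12 times. With probability $1-O(1/d)$, all buckets have size $O(d^{1/3})$.

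*Testing.* Draw independent uniform signs $s_u,s'_w$. For a group $A$ and a bucket $B$, the Frobenius inner product of the two matrices

$$\sum_{u\in A}s_u\Phi(a_u)\Phi(a_u)^\top\qquad\text{and}\qquad\sum_{w\in B}s'_w\Phi(y_w)\Phi(y_w)^\top$$

equals $Z_{AB}=\sum_{u\in A,\,w\in B}s_us'_wc_{uw}$.

If all pairs in $A\times B$ are far, then $\mathbb EZ_{AB}^2=\sum c_{uw}^2=O(d^{-6\kappa}\log^2d)$. So $|Z_{AB}|\ge d^{-2\kappa}/4$ with probability at most $1/16$.

If $(u,w)\in A\times B$ is heavy, fix all signs except $s_u$ and $s'_w$. The average of $s_us'_wZ_{AB}$ over the four remaining choices is $c_{uw}$. So the threshold is reached with probability at least $1/4$.

We repeat with fresh signs $O(\log d)$ times, and flag $(A,B)$ if at least one eighth of the trials reach the threshold. With probability $1-O(1/d)$, every block containing a heavy pair is flagged, and no block containing only far pairs is flagged.

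Each matrix above is a product of dimensions $F\times O(d^{1/3})\times F$. Together they cost $O(d^{2/3+2.38/3+6\kappa})$ per trial. All the $Z_{AB}$ form one product of dimensions $O(d^{2/3})\times F^2\times O(d^{2/3})$. It costs $O(d^{2(2.38)/3+6\kappa})=O(d^{1.593})$ per trial.

*Listing.* Say that $w$ survives for $A$ if all 12 of its buckets are flagged with $A$. Heavy partners survive. A vector that is far from all of $A$ survives only if it shares a bucket with a non-far partner of $A$ in every hashing. This has probability at most $(2d^{-1/6})^{12}$. By a union bound over the $O(d^{5/3})$ pairs $(A,w)$, no such vector survives, with probability $1-O(d^{-1/3})$.

We find the survivors by scanning the flagged buckets of the first hashing, and check each survivor against all members of its group. These steps cost $O(nd^{1/3}\sum_uM_u)=O(nd^{1.39})$. □
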